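# The Lead Spectrum of a Balanced Ornstein-Uhlenbeck Network: A Sharp log log N Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the lead matrix $Q$ of a stationary Ornstein-Uhlenbeck process $dx=-Bx\,dt+\Sigma\,dw$ on a network of $N$ sensors. The network is assumed to be *balanced*: the friction matrix $B$ has nonpositive off-diagonal entries and nonnegative row and column sums. The sensors receive independent noises of total intensity one.

Kaushik conjectured that a certain binomial matrix, which is the lead matrix of a directed chain with one noisy sensor, has limiting eigenvalues $\pm 2i/((2k-1)\pi)$. We prove this conjecture and then determine how much larger the spectrum of a balanced network can be.

A flower of directed rings with one noisy sensor has order $\log\log N$ eigenvalues bounded away from zero, and no balanced network has more, up to a constant factor. More generally, for $N\ge16$ and every $k$, we find the supremum of the sum of the $k$ largest eigenvalue moduli, up to absolute constants. The extremal operator, Frobenius and nuclear norms of $Q$ have orders $1$, $\sqrt{\log\log N}$ and $\log N$.

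# Chapter 1. Introduction

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $a\asymp b$ when $cb\le a\le Cb$.

## 1.1 The Lead Matrix

Consider the stationary Ornstein-Uhlenbeck (OU) process $dx=-Bx\,dt+\Sigma\,dw$ in $\mathbb R^N$, where all eigenvalues of $B$ have positive real parts. Its diffusion matrix $D$, stationary covariance $S$ and *lead matrix* $Q$ are given by
$$D=\tfrac12\Sigma\Sigma^T,\qquad BS+SB^T=2D,\qquad Q=\tfrac12(BS-SB^T)=BS-D .$$
The entry $Q_{jk}$ is the mean rate at which $(x_j,x_k)$ sweeps oriented area.

Let $\sigma_1\ge\sigma_2\ge\cdots\ge0$ be the $\lfloor N/2\rfloor$ largest eigenvalues of the Hermitian matrix $iQ$. We call them the *lead spectrum*. They are the rates at which the process sweeps area in a family of mutually orthogonal planes. Cyclicity Analysis [2] reads a cyclic order of the components from the first plane, and it uses $\sigma_1/\sigma_2$ to judge whether that plane dominates.

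We regard the components as sensors, with a link $k\to j$ of coefficient $-B_{jk}$ whenever $B_{jk}<0$. The friction matrix $B$ is *balanced* if its off-diagonal entries are nonpositive and its row and column sums are nonnegative. Thus the suppression at a sensor is at least its total incoming coefficient and at least its total outgoing coefficient. Every circulant network in Kaushik's signal propagation model [8] is balanced.

A pair $(B,D)$ is *admissible* if $B$ is balanced and $D$ is a nonnegative diagonal matrix of trace one. Since $Q$ is linear in $D$, the trace condition is only a normalization.

## 1.2 Problem Statement

While studying a single noisy sensor, Kaushik arrived at an explicit binomial matrix and conjectured that its lead spectrum tends to $2/((2k-1)\pi)$ [8, Conjecture 4.2]. This sequence decays at a rate that does not depend on $N$. How far does such decay extend to other networks? In particular, how many planes can carry a fixed amount of rotation?

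Chapter 3 proves the conjecture. It also shows that, with one noisy sensor, this spectrum cannot be exceeded by a balanced network in which that sensor has the largest suppression and lies on no directed cycle. With feedback, the answer is different.

**Theorem 1.1 (Extremal Lead Spectrum).** *For $N\ge16$ and $1\le k\le N/2$,*
$$\sup_{(B,D)\ \mathrm{admissible}}(\sigma_1+\dots+\sigma_k)\ \asymp\ \Psi(k,N):=\log\Big(1+\frac{k}{\log\log N}\Big)\,\log\Big(\frac{2\log N}{\log 2k}\Big).$$
*The lower bound holds with a single noisy sensor.*

**Theorem 1.2 (Extremal Norms and Number of Large Eigenvalues).** *Over admissible pairs on $N\ge16$ sensors, the following hold.*

1. *The suprema of the operator, Frobenius and nuclear norms of $Q$ are $\asymp1$, $\asymp\sqrt{\log\log N}$ and $\asymp\log N$, respectively.*
2. *If $0<\theta<1/\pi$ and $N$ is large in terms of $\theta$, the largest possible number of indices $k$ with $\sigma_k\ge\theta$ lies between $c_\theta\log\log N$ and $C_\theta\log\log N$.*

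The lower bounds come from the example in Chapter 4, and the upper bounds are proved in Chapter 5. Nonnegative row sums alone would not suffice: the pair $B=I-\sum_{j\ge2}e_je_1^T$, $D=e_1e_1^T$ has $\sigma_1=\sqrt{N-1}/2$.

## 1.3 Literature Review

### 1.3.1 Cyclicity Analysis

The method is due to Baryshnikov and Schlafly [2]. The closest work to ours is Kaushik's thesis [8], which identifies $Q$ as the limit of time-averaged empirical lead matrices and computes it for circulant networks. There, convergence of the top eigenvalue of the binomial matrix is proved conditionally on another conjecture, and the value $2/\pi$ is supported numerically. In statistical physics, $Q$ is known as the irreversible circulation of fluctuations [12, 5].

### 1.3.2 Spectral Bounds

The work of Dmitriev and Dynkin [4] gives $|\operatorname{Im}\mu|\le\cot(\pi/N)|\operatorname{Re}\mu|$ for each eigenvalue $\mu$ of an $N$-state Markov generator. Ohga, Ito and Kolchinsky [9] obtained thermodynamic refinements by bounding the asymmetry of cross-correlations; see also [13]. These results concern one mode or one pair of observables at a time.

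Decay estimates for Lyapunov solutions [10, 1] concern $S$ rather than $Q$. They depend on data such as the spectrum or numerical range of $B$. We know of no earlier determination of the extremal order of the lead spectrum over balanced networks.

### 1.3.3 Methods

The sequence $2/((2k-1)\pi)$ is classical as the spectrum of the skew part of the Volterra operator [6], and Chapter 3 identifies the binomial matrix with that skew part. That chapter also uses Sz.-Nagy's dilation theorem [11]. Our example uses separated time scales, as in hierarchical aggregation [3]. Chapter 5 borrows the Littlewood-Paley decomposition and a smoothing argument in the spirit of the Erdős-Turán discrepancy inequality.

# Chapter 2. Preliminaries

This chapter collects the notation and elementary facts used later.

## 2.1 Linear Algebra

Write $\lambda_k(X)$ for the $k$-th largest eigenvalue of a Hermitian matrix or compact self-adjoint operator $X$. The min-max principle gives
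$$\lambda_k(Y^*XY)\le\|Y\|^2\lambda_k(X)\qquad\text{whenever }\lambda_k(X)\ge0. \tag{2.1}$$
The sum $\lambda_1+\dots+\lambda_k$ is subadditive (Ky Fan's inequality) and monotone for the semidefinite order $\preceq$; see [7].

Let $\mathcal V$ be the operator on $L^2(0,1)$ with kernel $\operatorname{sgn}(x-y)$. The functions $e^{i\xi x}$, with $\xi$ an odd multiple of $\pi$, form an orthonormal basis, and $\mathcal Ve^{i\xi x}=\frac{2}{i\xi}e^{i\xi x}$. Hence
$$\lambda_k(\pm i\mathcal V)=\frac{2}{(2k-1)\pi}. \tag{2.2}$$

## 2.2 Balanced Networks

Let $B$ be balanced, so that $B^T$ is balanced too. Put
$$e=e_1,\qquad G(t)=\exp(-tB),\qquad R(z)=(B+z)^{-1},\qquad r(z)=R_{11}(z).$$
For $t\ge0$, the matrix $G(t)$ has nonnegative entries, and its row and column sums are at most one. The same is true of $sR(s)$ for $s>0$.

Since $S=2\int_0^\infty GDG^T\,dt$, the lead matrix for $D=ee^T$ is
$$Q=\int_0^\infty(g\dot g^T-\dot gg^T)\,dt,\qquad g(t)=G(t)e. \tag{2.3}$$

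For $\operatorname{Re}z\ge0$ we have $|R_{j1}(z)|\le|r(z)|$. Indeed, if $\operatorname{Re}z>0$ and $|R_{j1}(z)|$ were maximal at some $j\ne1$, row $j$ of $(B+z)R(z)e=e$ would give $|B_{jj}+z|\le B_{jj}$, which is impossible. The case $\operatorname{Re}z=0$ follows by continuity.

In particular $r(z)\neq0$. Setting $\kappa(z)=1/r(z)$ and $h(z)=\kappa(z)R(z)e$, we obtain
$$(B+z)h(z)=\kappa(z)e,\qquad |h_j(z)|\le1=h_1(z). \tag{2.4}$$

It is convenient to add a ground vertex $0$, at which all vectors vanish. For $j,k\ge1$ put
$$F_{jk}=-B_{jk}\ \ (j\ne k),\qquad F_{j0}=\sum_kB_{jk},\qquad F_{0k}=\sum_jB_{jk},$$
and let the diagonal of $F$ be zero. Then $F\ge0$ entrywise, and with sums over $0,\dots,N$,
$$\sum_kF_{jk}=\sum_kF_{kj}\quad(j\ge0),\qquad (Bx)_j=\sum_kF_{jk}(x_j-x_k)\quad(j\ge1). \tag{2.5}$$
It follows that
$$\mathcal E(x):=\tfrac12\sum_{j,k}F_{jk}|x_j-x_k|^2=\operatorname{Re}x^*Bx.$$
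In particular $B+B^T\succeq0$. For real $\omega$ we also get $\mathcal E(h(i\omega))=\operatorname{Re}\kappa(i\omega)$ and $\mathcal E(R(i\omega)e)=\operatorname{Re}r(i\omega)$.

Finally, write $xy$ for the entrywise product of two vectors, and put $\Gamma(x,y)_j=\sum_kF_{jk}(x_j-x_k)(y_j-y_k)$. By (2.5) and the Cauchy-Schwarz inequality,
$$B(xy)=x\,(By)+y\,(Bx)-\Gamma(x,y),\qquad\|\Gamma(x,y)\|_1\le2\sqrt{\mathcal E(x)\mathcal E(y)}. \tag{2.6}$$

## 2.3 The Function Ψ

Put $K=\log\log N$ and $J=\log(2\log N/\log2k)$, so that $\Psi=J\log(1+k/K)$. In the range of Theorem 1.1 we have $K>1$ and $\log 2\le J\le CK$. If $k\le K^2$, then $J\asymp K$. Consequently $\Psi\asymp k$ for $k\le K$.

# Chapter 3. Networks without Feedback

We begin with the directed chain. Let $\gamma_j(t)=e^{-t}t^j/j!$ for $j\ge0$, and define
$$A_{jk}=\int_0^\infty(\gamma_j\dot\gamma_k-\dot\gamma_j\gamma_k)\,dt=\frac{k-j}{j+k}\binom{j+k}{j}2^{-j-k},\qquad A_{00}=0.$$
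Let $A_N=(A_{jk})_{0\le j,k<N}$. By (2.3), this is the lead matrix of the open chain $B=I-\sum_{j<N}e_{j+1}e_j^T$ with $D=ee^T$.

Up to sign and reversal of the indices, $A_N$ is the binomial matrix whose eigenvalues are studied in [8, Chapter 4]. It is obtained there from the ring by discarding the terms that wind around the ring. The next theorem concerns $A_N$ itself.

**Theorem 3.1 (Binomial Matrix Spectrum).** *For every $k$, $\lambda_k(iA_N)\to2/((2k-1)\pi)$ as $N\to\infty$.*

*Proof.* Let $L_j$ be the Laguerre polynomials. The functions $\ell_j(x)=L_j(-\log x)$ form an orthonormal basis of $L^2(0,1)$. For small real $\zeta$, their generating function is $\sum_j\ell_j(x)\zeta^j=ax^{a-1}$, where $a=1/(1-\zeta)$. With $b=1/(1-\xi)$,
$$\sum_{j,k}\langle\mathcal V\ell_k,\ell_j\rangle\zeta^j\xi^k=\int_0^1\!\!\int_0^1\operatorname{sgn}(x-y)\,ax^{a-1}by^{b-1}\,dx\,dy=\frac{a-b}{a+b}=\frac{\zeta-\xi}{2-\zeta-\xi}.$$
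On the other hand, $\sum_j\gamma_j(t)\zeta^j=e^{-t(1-\zeta)}$ gives
$$\sum_{j,k}A_{jk}\zeta^j\xi^k=\frac{\xi-\zeta}{2-\zeta-\xi}.$$
Thus $A$ is the matrix of $-\mathcal V$ in this basis. Since $\mathcal V$ is compact, the finite sections converge in norm, and (2.2) finishes the proof. ∎

**Theorem 3.2 (Extremality of the Chain).** *Let $B$ be balanced and $D=ee^T$. Suppose that sensor $1$ lies on no directed cycle and that $B_{11}=\max_jB_{jj}$. Then $\sigma_k\le2/((2k-1)\pi)$ for every $k$.*

*Proof.* Rescaling $B$ does not change $Q$, so assume $B_{11}=1$. Then $W=I-B$ is nonnegative with row and column sums at most one, so $\|W\|\le1$. Since $B$ is invertible, the Perron-Frobenius theorem shows that $W^n$ decays exponentially. Also $(W^n)_{11}=0$ for $n\ge1$.

By Sz.-Nagy's theorem, there is a unitary $U$ on a Hilbert space containing $\mathbb C^N$ such that $W^nx=PU^nx$ for $x\in\mathbb C^N$ and $n\ge0$. Here $P$ is the orthogonal projection onto $\mathbb C^N$. The vectors $U^ne$ are therefore orthonormal, so the matrix $Y=[e,We,W^2e,\dots]$ is a contraction from $\ell^2$ to $\mathbb C^N$.

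Substituting $g(t)=\sum_n\gamma_n(t)W^ne$ into (2.3) gives $Q=YAY^T$. Now apply (2.1) and (2.2). ∎

By Theorem 3.1, none of these constants can be lowered.

# Chapter 4. The Flower Network

We now attach several directed rings, called petals, to one noisy sensor. The small petals run much faster than the large ones. Seen from a given petal, all faster petals merge with the center into one vertex, and all slower petals are frozen. If the merged vertex is small enough, the given petal rotates almost as though it were alone.

## 4.1 Construction and Spectrum

Put $p_a=\lfloor N^{11^{-a}}\rfloor$ for $a\ge0$, so that $p_{a+1}^{11}\le p_a$.

**Theorem 4.1 (Flower Network Spectrum).** *For each $0<\eta<1$ there is an integer $p_*\ge2$ with the following property. Let $N\ge p_*^{11}$. List the numbers $1/(\pi l)$, one for each pair $(a,l)$ with $a\ge1$, $p_a\ge p_*$ and $1\le l\le p_a$, as $d_1\ge d_2\ge\cdots$. Then some balanced network on $N$ sensors, with $D=ee^T$, has $\sigma_j\ge(1-\eta)d_j$ for every term of the list.*

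*Proof.* Throughout, $a$ and $b$ range over the positive indices with $p_a,p_b\ge p_*$, and $p_*$ is large. Implied constants are absolute.

*Step 1: the network.* Put $m_a=p_a^{10}$ and $n_a=1+\sum_{b>a}m_b$. Since $p_a+p_a^{10}\le p_{a-1}$, downward induction gives $n_a\le p_a$ and $1+\sum_am_a\le N$.

Petal $a$ is the directed cycle
$$1\to(a,m_a)\to(a,m_a-1)\to\dots\to(a,1)\to1,$$
and each of its links has coefficient $\tau^a$. Unused sensors are isolated. Let $B_0$ have these links and zero row sums. Its column sums are then zero too, so $B=B_0+\epsilon I$ is balanced for $\epsilon>0$. We will let $\epsilon\to0$ and then $\tau\to\infty$.

*Step 2: eigenvectors.* For $s\in\mathbb C$, define $z$ by $z_1=1$ and $z_{(b,j)}=(1+s\tau^{-b})^{-j}$, with $z=0$ on the isolated sensors. Then $B_0^Tz=-sz$ provided that
$$s+\sum_b\tau^b\big(1-(1+s\tau^{-b})^{-m_b}\big)=0. \tag{4.1}$$
In that case $z^Tg(t)=e^{(s-\epsilon)t}$. For two solutions $s,s'$ with negative real parts, (2.3) gives
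$$\lim_{\epsilon\to0}z^T(iQ)\overline{z'}=i\,\frac{s-\overline{s'}}{s+\overline{s'}}. \tag{4.2}$$

*Step 3: the roots.* Fix $a$, and abbreviate $p_a,m_a,n_a$ to $p,m,n$. Substitute $s=\tau^a\xi$ into the left side of (4.1) and divide by $\tau^a$. As $\tau\to\infty$, the result converges, locally uniformly on $\mathbb C\setminus\{0,-1\}$, to
$$1+n\xi-(1+\xi)^{-m}.$$
This function vanishes whenever $f(\xi):=m\log(1+\xi)+\log(1+n\xi)$ equals $2\pi il$ for an integer $l$.

On the disc $|\xi|\le10p^{-9}$ we have $f(\xi)=m\xi+O(p^{-8})$. For $1\le l\le p$, Rouché's theorem therefore gives a solution $\xi=\xi_{a,l}$ with
$$m\xi=2\pi il+O(p^{-8}). \tag{4.3}$$
Since $n^2/m\le p^{-8}$, a second order expansion gives $f(\xi)=(m+n)\xi-\frac m2\xi^2(1+O(p^{-8}))$. Taking real parts and using (4.3), we obtain
$$-\operatorname{Re}\xi=\frac12\Big(\frac{2\pi l}{m}\Big)^2(1+O(p^{-8})),\qquad\frac{\operatorname{Im}\xi}{-\operatorname{Re}\xi}=\frac{m}{\pi l}(1+O(p^{-8})). \tag{4.4}$$

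By Hurwitz's theorem, (4.1) has a solution $s=\tau^a(\xi_{a,l}+o(1))$ as $\tau\to\infty$. Its vector $z^{a,l}$ tends to $1$ on the center and on the petals $b>a$, and to $0$ on the petals $b<a$. At $(a,j)$ it tends to
$$(1+\xi_{a,l})^{-j}=e^{-2\pi ilj/m}(1+O(p^{-8})).$$

*Step 4: compression.* Let $Z$ have the columns $\overline{z^{a,l}}/\sqrt{m_a}$. In the limit, column $(a,l)$ is within $O(p_a^{-8}+\sqrt{n_a/m_a})=O(p_a^{-4})$ of a unit Fourier vector supported on petal $a$. These Fourier vectors are orthonormal. Bounding the error in Frobenius norm gives
$$\lim\|Z\|\le1+C\Big(\sum_ap_a^{-7}\Big)^{1/2}.$$

Let $\Delta=\operatorname{diag}(1/(\pi l))$, and let $E$ be the limit of $\Delta^{-1/2}Z^*(iQ)Z\Delta^{-1/2}-I$. We claim that its entry at $((a,l),(b,l'))$ is $O(p_a^{-4}p_b^{-4})$.

- On the diagonal, this follows from (4.2) and (4.4).
- If $a=b$ and $l\ne l'$, the limit of (4.2) is $O(p_a)$ by (4.3). It is multiplied by $\pi\sqrt{ll'}/m_a\le\pi p_a^{-9}$.
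- If $a\ne b$, the limit of (4.2) has modulus one. It is multiplied by $\pi\sqrt{ll'}\,p_a^{-5}p_b^{-5}$.

Hence $\|E\|_F\le C\sum_ap_a^{-7}$. Choose $p_*$ large, then $\tau$ large, then $\epsilon$ small. We get $Z^*(iQ)Z\succeq(1-\eta)\|Z\|^2\Delta$, and (2.1) completes the proof. ∎

Each petal thus supplies its own copy of the sequence $1/\pi,\ 1/(2\pi),\dots$, although all petals share one unit of noise.

## 4.2 The Lower Bound in Theorem 1.1

Take $\eta=1/2$. If $N<p_*^{11}$, then $\Psi\le C$, and the network $B=I-e_2e_1^T$ has $\sigma_1=1/2$.

Otherwise let $L=\min(\lceil k/K\rceil,p_1)$, which is at most $k$. The number of petals with $p_a\ge L$ is
$$\Big\lfloor\log_{11}\frac{\log N}{\log\max(L,p_*)}\Big\rfloor\ge\max(1,cJ).$$
Also $\lfloor k/L\rfloor\ge c\min(k,K)$. Use the indices $l\le L$ from as many of these petals as possible, up to $\lfloor k/L\rfloor$ of them. This gives
$$\sigma_1+\dots+\sigma_k\ge c\min(k,J)\log(1+L).$$
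For $k\le K$, the right side is at least $ck\asymp\Psi$. For $k>K$, it is at least $cJ\log(1+k/K)$, because $\log(1+p_1)\ge\frac1{11}\log N$. ∎

# Chapter 5. General Balanced Networks

The petals of the flower grow doubly exponentially. This chapter shows that such growth is unavoidable. We define resonant frequencies of an arbitrary balanced $B$ and prove that well separated resonances involve rapidly growing numbers of sensors. We then bound the contribution of each frequency band to $Q$.

## 5.1 The Resolvent on the Imaginary Axis

**Theorem 5.1 (Entry Bound for Identical Noise).** *If $D=I$, every entry of $BS=I+Q$ has modulus at most one.*

*Proof.* By continuity, we may replace $B$ with $B+\epsilon I$ and assume that its row sums are positive. The Lyapunov equation gives $BQ+QB^T=B-B^T$. Since $Q$ has zero diagonal, for $j\ne k$ this reads
$$(B_{jj}+B_{kk})Q_{jk}=\sum_{l\notin\{0,j,k\}}(F_{jl}Q_{lk}+F_{kl}Q_{jl})-F_{jk}+F_{kj}.$$
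Suppose that $|Q_{jk}|$ is maximal and at least one. Then the right side has modulus strictly less than $(B_{jj}+B_{kk})|Q_{jk}|$, a contradiction. ∎

**Theorem 5.2 (Resolvent Bounds).** *For $\Omega>0$, $x\in\mathbb C^N$ and all indices $u,v$,*
$$\int_{|\omega|\ge\Omega}\|R(i\omega)x\|_2^2\,d\omega\le\frac{2\pi}{\Omega}\|x\|_1^2, \tag{5.1}$$
$$|R_{uv}(i\Omega)|\le\int_\Omega^\infty\Big|\frac{d}{d\omega}R_{uv}(i\omega)\Big|\,d\omega\le\frac\pi\Omega. \tag{5.2}$$

*Proof.* By the triangle inequality, it suffices to prove (5.1) for $x=e_v$. Put $y(t)=G(t)e_v$ and $\widetilde S=2\int_0^\infty G^TG\,dt$. For $\tau\ge0$, Plancherel's theorem gives
$$\rho(\tau):=\int_0^\infty y(t+\tau)^Ty(t)\,dt=\tfrac12y(\tau)^T\widetilde Se_v=\frac1{2\pi}\int_{\mathbb R}\cos(\omega\tau)\|R(i\omega)e_v\|_2^2\,d\omega .$$
The matrix $\widetilde S$ is the stationary covariance of the pair $(B^T,I)$. By Theorem 5.1 and $\|y(\tau)\|_1\le1$,
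$$|\rho'(\tau)|=\tfrac12|y(\tau)^TB^T\widetilde Se_v|\le\tfrac12.$$
Therefore
$$\int_{\mathbb R}(1-\cos\omega\tau)\|R(i\omega)e_v\|_2^2\,d\omega\le\pi\tau .$$
Average this over $\tau\in[0,2/\Omega]$. For $|\omega|\ge\Omega$ the average of $1-\cos\omega\tau$ is at least $1/2$, which proves (5.1).

The derivative in (5.2) has modulus $|(R^2)_{uv}|\le\|R^Te_u\|_2\|Re_v\|_2$, and both norms are even in $\omega$. The second inequality in (5.2) now follows from the Cauchy-Schwarz inequality and (5.1) for $B$ and $B^T$. The first holds because $R(i\omega)\to0$ as $\omega\to\infty$. ∎

The next result says that a slow resonant response is almost constant on the sensors that respond strongly to a fast frequency.

**Theorem 5.3 (Freezing).** *Let $\omega,\nu>0$ satisfy $|\kappa(i\nu)|\le\omega$. Then for every sensor $v$,*
$$|\omega R_{v1}(i\omega)|^2\,|1-h_v(i\nu)|\le C\sqrt{|\kappa(i\nu)|/\omega}.$$

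*Proof.* Write $h=h(i\nu)$ and $\kappa=\kappa(i\nu)$. For $l\ge0$ put $\omega_l=\omega+l\nu$ and $x^l=R(i\omega_l)e$. By (2.4) and (2.6),
$$(B+i\omega_{l+1})(x^lh-x^{l+1})=\kappa x^l_1e-\Gamma(x^l,h),$$
$$(B+i\omega_l)(x^{l+1}\bar h-x^l)=\bar\kappa x^{l+1}_1e-\Gamma(x^{l+1},\bar h).$$
By (5.2), $\mathcal E(x^l)\le|x_1^l|\le\pi/\omega$, and we also have $\mathcal E(h)\le|\kappa|$. Both right sides thus have $\ell^1$ norm at most $C\sqrt{|\kappa|/\omega}$.

Put $u_l=\omega x^l_v$. Applying (5.2) again, we find $\eta=C\sqrt{|\kappa|/\omega}$ such that
$$|u_lh_v-u_{l+1}|\le\eta,\qquad|u_{l+1}\bar h_v-u_l|\le\eta,\qquad |u_0|\le\sum_{l\ge0}|u_{l+1}-u_l|\le\pi .$$
Assume $u_0\ne0$ and let $L=\lceil|u_0|/(2\eta)\rceil$. Since $|h_v|\le1$, the second inequality gives $|u_{l+1}|\ge|u_l|-\eta$. Hence $|u_l|\ge|u_0|/2$ for $l<L$.

The first inequality gives $|1-h_v||u_l|\le|u_{l+1}-u_l|+\eta$. Averaging over $l<L$, we obtain
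$$\tfrac12|1-h_v||u_0|\le\frac\pi L+\eta\le\frac{3\pi\eta}{|u_0|},$$
which is the claim. ∎

## 5.2 Resonant Frequencies

Fix $M\ge M_0$, where $M_0$ is a large absolute constant. Call $\omega>0$ *resonant* if $|\kappa(i\omega)|\le M\omega$. Define its *size* as
$$m(\omega)=\#\{j:|h_j(i\omega)|\ge1/2\}.$$
To compare sizes, we use the following approximate rotation invariance. Here $\partial_{\theta_a}$ is the derivative with respect to the argument of the $a$-th complex variable.

**Theorem 5.4 (Approximate Rotation Invariance).** *Let $d\in\{1,2\}$, let $\omega_1,\dots,\omega_d>0$, and put $\zeta_j=(h_j(i\omega_a))_{a\le d}$. Let $f:\mathbb C^d\to\mathbb R$ be smooth and vanish near the origin. Suppose its Hessian has norm at most $L$ on the closed unit polydisc. Then*
$$\Big|\sum_{j=1}^N\sum_{a}\omega_a\,\partial_{\theta_a}f(\zeta_j)\Big|\le3L\sum_a|\kappa(i\omega_a)|.$$

*Proof.* Put $\zeta_0=0$. By (2.5), $\sum_{j,k}F_{jk}(f(\zeta_k)-f(\zeta_j))=0$. Expanding each term about $\zeta_j$ gives
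$$\Big|\sum_{j\ge1}df_{\zeta_j}\Big(\sum_kF_{jk}(\zeta_j-\zeta_k)\Big)\Big|\le L\sum_a\mathcal E(h(i\omega_a))\le L\sum_a|\kappa(i\omega_a)|.$$
By (2.4), the $a$-th coordinate of the inner sum is $-i\omega_ah_j(i\omega_a)+\kappa(i\omega_a)\delta_{j1}$. The first terms produce the angular derivatives. The second terms contribute at most $\sqrt2L\sum_a|\kappa(i\omega_a)|$, since $\|df_{\zeta_1}\|\le\sqrt2L$. ∎

**Theorem 5.5 (Growth of Resonances).** *Suppose that $\omega$ and $\nu$ are resonant, $\nu\le M^{-6}\omega$, and $m(\omega)\ge M^{16}$. Then $m(\nu)\ge m(\omega)^{5/4}$.*

*Proof.* Write $m=m(\omega)$. If $|h_v(i\omega)|\ge1/4$, then $|\omega R_{v1}(i\omega)|\ge1/(4M)$. For every such $v$, Theorem 5.3 gives
$$|1-h_v(i\nu)|\le\alpha:=CM^{5/2}\sqrt{\nu/\omega}. \tag{5.3}$$
For $M_0$ large, $\alpha\le1/2$.

First we show that the two frequencies are far apart. Apply Theorem 5.4 to $(\omega,\nu)$ and $f(\zeta,\zeta')=\chi(|\zeta|)\operatorname{Im}\zeta'$. Here $\chi$ is a fixed smooth cutoff with values in $[0,1]$, equal to $0$ below $1/4$ and to $1$ above $1/2$. By (5.3),
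$$\frac{\nu m}2\le\nu\sum_j\chi(|h_j(i\omega)|)\operatorname{Re}h_j(i\nu)\le CM\omega .$$
Consequently $\alpha\le CM^3m^{-1/2}\le Cm^{-5/16}$. For $M_0$ large, we have $\alpha\le\delta:=m^{-3/10}\le1/4$. So at least $m$ of the points $h_j(i\nu)$ have modulus at least $3/4$ and argument in $[-2\delta,2\delta]$.

Next we show that such a cluster forces $m(\nu)$ to be large. Fix a smooth $\psi$ with values in $[0,1]$, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. Let $\bar\psi\le\delta$ be the mean of $\psi(\theta/\delta)$ over $[-\pi,\pi]$. Define the $2\pi$-periodic function $\varphi$ by
$$\varphi(0)=0,\qquad\varphi'(\theta)=\psi(\theta/\delta)-\bar\psi\quad(|\theta|\le\pi).$$
Let $\widetilde\chi$ be a fixed smooth cutoff with values in $[0,1]$, equal to $0$ below $1/2$ and to $1$ above $3/4$. The function $f(\zeta)=\widetilde\chi(|\zeta|)\varphi(\arg\zeta)$ has Hessian bounded by $C/\delta$. Theorem 5.4 for the single frequency $\nu$ gives
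$$\nu\big(m-\delta\,m(\nu)\big)\le\nu\sum_j\partial_\theta f(h_j(i\nu))\le CM\nu/\delta .$$
For $M_0$ large, $CM/\delta\le Cm^{1/16+3/10}\le m/2$. Hence $m(\nu)\ge\frac12m^{13/10}\ge m^{5/4}$. ∎

## 5.3 The Resolvent on the Real Axis

Put $p(z)=zR(z)e$. For $s>0$, put
$$q(s)=sr(s),\qquad\beta(s)=sq'(s)/q(s).$$
We have $q(0+)=0$ and $q(\infty)=1$.

**Theorem 5.6 (Real Axis Estimates).** *For $s>0$ we have $0\le\beta(s)\le1$ and $s\|p'(s)\|_1\le2\beta(s)$. Every resonant $\omega$ satisfies $m(\omega)\ge1/q(\omega)-2M$.*

*Proof.* Delete the first row and column of $B$ to obtain $B^\circ$, and the first coordinate of $h(s)$ to obtain $h^\circ$. The matrix $(B^\circ+s)^{-1}$ is nonnegative. Differentiating (2.4) gives $(B^\circ+s)(h^\circ)'=-h^\circ$, so $h'(s)\le0$ entrywise.

We have $p=qh$ and $p'=BR(s)^2e$. Since the column sums of $B$ are nonnegative,
$$0\le\sum_jp_j'=q'\|h\|_1-q\|h'\|_1 .$$
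Thus $q'\ge0$ and $\|p'\|_1\le2q'\|h\|_1\le2q'/q$. Also $\beta=1+sr'/r\le1$, because $r'=-(R^2)_{11}\le0$.

Now let $\omega$ be resonant and put $y_j=|h_j(i\omega)|-1/2$. Take absolute values in (2.4), using $|B_{jj}+i\omega|\ge B_{jj}$ and the nonnegative row sums. This gives $By\le M\omega e$ entrywise. Therefore
$$(B+\omega)y\le M\omega e+\tfrac\omega2\mathbf 1_{\{y\ge0\}} .$$
Apply the nonnegative matrix $R(\omega)$ and read the first coordinate. Section 2.2, applied to $B^T$, gives $R_{1j}(\omega)\le r(\omega)$. Hence $1/2\le q(\omega)(M+m(\omega)/2)$. ∎

## 5.4 Frequency Decomposition of the Lead Matrix

From now on $D=ee^T$. Define
$$H(\omega)=\frac{R(i\omega)+R(i\omega)^*}{2\pi}=\frac{R(i\omega)(B+B^T)R(i\omega)^*}{2\pi}\succeq0,\qquad\phi(\omega)=H(\omega)e .$$
The function $H$ is bounded and is $O(\omega^{-2})$ at infinity. Fourier inversion gives $G(t)=\int_{\mathbb R}e^{i\omega t}H(\omega)\,d\omega$ for $t\ge0$. In particular $\int H=I$.

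By the Cauchy-Schwarz inequality and (5.2),
$$\phi\phi^*\preceq H_{11}H,\qquad|\omega|H_{11}(\omega)\le\frac{|\omega r(i\omega)|}\pi\le1. \tag{5.4}$$

**Theorem 5.7 (Lead Matrix Domination).** *There is a Hermitian matrix $V$ with $\lambda_k(V)\le2/((2k-1)\pi)$ for all $k$, such that*
$$iQ\preceq V+C\Phi,\qquad\Phi=\int_{\mathbb R}|\omega|\,\phi\phi^*\,d\omega .$$

*Proof.* Fix $z\in\mathbb C^N$. For $j\in\mathbb Z$, let $I_j=\{2^j\le|\omega|<2^{j+1}\}$, and put
$$u_j(t)=\int_{I_j}e^{i\omega t}z^*\phi\,d\omega,\qquad a_j^2=\int_{I_j}|\omega||z^*\phi|^2\,d\omega .$$
Then $\sum_ju_j=z^*g$ in the Sobolev space $H^1(0,\infty)$. By Plancherel's theorem, $\|u_j\|_{L^2}\le C2^{-j/2}a_j$ and $\|\dot u_j\|_{L^2}\le C2^{j/2}a_j$. By (2.3),
$$z^*Qz=\sum_{j,l}T_{jl},\qquad T_{jl}=\int_0^\infty(u_j\dot{\bar u}_l-\dot u_j\bar u_l)\,dt .$$
For $j\ne l$, integrate by parts so that only the factor of lower frequency is differentiated. For $j=l$, estimate directly. In all cases,
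$$\big|T_{jl}-\operatorname{sgn}(j-l)\,u_j(0)\overline{u_l(0)}\big|\le C2^{-|j-l|/2}a_ja_l .$$
These errors sum to at most $C\sum_ja_j^2=Cz^*\Phi z$.

It remains to treat the boundary terms. The numbers $w_j=\int_{I_j}H_{11}$ sum to one. Divide $(0,1)$ into consecutive intervals of these lengths, in the order of $j$. Let $Yz$ be the step function equal to $\overline{u_j(0)}/w_j$ on the $j$-th interval.

By (5.4), $|u_j(0)|^2\le w_j\int_{I_j}z^*Hz\,d\omega$. So indices with $w_j=0$ may be ignored, and $Y$ is a linear contraction into $L^2(0,1)$. The boundary terms sum to $z^*Y^*\mathcal VYz$. Take $V=Y^*(i\mathcal V)Y$ and use (2.1) and (2.2). ∎

**Theorem 5.8 (Contribution of a Frequency Band).** *For $0<a<b\le\infty$,*
$$\int_{a\le|\omega|\le b}|\omega|\,\|\phi(\omega)\|_2^2\,d\omega\le C\log\frac{q(b)}{q(a/2)}.$$

*Proof.* Let $\widetilde p$ be defined as $p$ is, with $B^T$ in place of $B$. The two matrices have the same $r$, $q$ and $\beta$. For $s>0$,
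$$2\pi i\omega\,\phi(\omega)=\big(p(i\omega)-p(s)\big)+\big(p(s)-\widetilde p(s)\big)+\big(\widetilde p(s)-\widetilde p(-i\omega)\big). \tag{5.5}$$

The resolvent identity gives
$$p(z)-p(s)=(z-s)\big(p'(s)+(s-z)R(z)p'(s)\big).$$
By (5.1) and Theorem 5.6,
$$\int_{s\le|\omega|\le2s}\|p(i\omega)-p(s)\|_2^2\,d\omega\le Cs^3\|p'(s)\|_1^2\le Cs\beta(s).$$
The same bound holds for the third term of (5.5).

For the middle term, $\|p(s)\|_2^2\le\|p(s)\|_\infty\|p(s)\|_1\le q(s)$, and likewise for $\widetilde p$. Moreover,
$$\widetilde p(s)^Tp(s)=-s^2r'(s)=q(s)(1-\beta(s)).$$
Hence $\|p(s)-\widetilde p(s)\|_2^2\le2\beta(s)$. Altogether,
$$\int_{s\le|\omega|\le2s}|\omega|\|\phi\|_2^2\,d\omega\le C\beta(s).$$
Integrate this against $ds/s$ over $[a/2,b]$. On the left, every $\omega$ with $a\le|\omega|\le b$ receives weight $\log2$. On the right, $\beta\,ds/s=d\log q$. ∎

## 5.5 The Upper Bound in Theorem 1.1

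The sum $\sigma_1+\dots+\sigma_k$ is a convex function of $D$. After relabeling the sensors, it therefore suffices to treat $D=ee^T$.

By (5.4), $\Phi\preceq I$, so Theorem 5.7 gives $\sigma_1\le C$. This settles the case $k\le K$.

For larger $k$, let $M\ge M_0$ and choose $s_0$ with $q(s_0)=1/(3M^{16})$. By Theorem 5.6, every resonant $\omega\le s_0$ has $m(\omega)\ge M^{16}$.

The resonant frequencies form a closed subset of $(0,\infty)$. Let $\omega_1$ be the largest one that is at most $s_0$, and let $\omega_{j+1}$ be the largest one that is at most $M^{-6}\omega_j$. Continue for as long as these exist. Theorem 5.5 gives
$$N\ge m(\omega_j)\ge M^{16(5/4)^{j-1}}.$$
So the sequence has at most $C\log(2+\log N/\log M)$ terms. All resonant frequencies lie in
$$\mathcal R=[s_0,\infty)\cup\bigcup_j[M^{-6}\omega_j,\omega_j].$$

Write $\Phi=\Phi_1+\Phi_2$, where $\Phi_1$ is the integral over $|\omega|\in\mathcal R$. Outside $\mathcal R$ we have $|\omega r(i\omega)|<1/M$, so (5.4) gives $\Phi_2\preceq I/M$.

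Since $\beta\le1$, we have $q(b)/q(a)\le b/a$ for $a\le b$. By Theorem 5.8, each interval of $\mathcal R$, including the unbounded one, contributes at most $C\log M$ to $\operatorname{tr}\Phi_1$. Theorem 5.7 and Ky Fan's inequality now give
$$\sigma_1+\dots+\sigma_k\le C\Big(\log(1+k)+\frac kM+\log M\cdot\log\Big(2+\frac{\log N}{\log M}\Big)\Big).$$

If $K<k\le K^2$, take $M=M_0k/K$. The right side is at most $CK\log(1+k/K)\asymp\Psi$.

If $k>K^2$, take $M=M_0k$. Then $\log M\asymp\log2k\asymp\log(1+k/K)$, and the right side is again at most $C\Psi$. ∎

## 5.6 Proof of Theorem 1.2

The operator and nuclear norm statements are the cases $k=1$ and $k=\lfloor N/2\rfloor$ of Theorem 1.1.

Since $k\sigma_k\le C\Psi$ and $J\le CK$, every admissible pair satisfies
$$\sigma_k\le C\,\frac{\log(1+k/K)}{k/K}.$$
The function $\log(1+x)/x$ decreases to zero and is square integrable on $(0,\infty)$. Hence $\|Q\|_F^2=2\sum_k\sigma_k^2\le CK$, and $\sigma_k\ge\theta$ forces $k\le C_\theta K$.

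Conversely, apply Theorem 4.1 with $\eta=1-\pi\theta$. For large $N$ there are at least $c_\theta K$ petals, and each yields an index $k$ with $\sigma_k\ge\theta$. Taking $\theta=1/4$ gives the Frobenius lower bound for large $N$. For bounded $N$, it follows from the operator norm statement. ∎

# Chapter 6. Conclusion

The spectrum conjectured by Kaushik is that of the infinite directed chain, and it is the exact ceiling for the networks of Theorem 3.2. Over all balanced networks with independent noises of total intensity one, the bound on $\sigma_1$ survives up to a constant, but dimension-free decay in $k$ does not. Feedback can postpone the decay until $k$ is of order $\log\log N$, and no further.

Three questions remain open here.

1. The flower is not circulant. Can the factor $\log\log N$ be removed for the circulant networks of [8]?
2. The flower uses widely separated link coefficients. What is the extremal spectrum when the ratios between nonzero coefficients are bounded?
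3. We have not optimized any constants. What is the exact supremum of $\sigma_1$ over all admissible pairs and all $N$? It is finite by Theorem 1.1 and at least $2/\pi$ by Theorem 3.1.

# References

[1] J. Baker, M. Embree and J. Sabino. Fast singular value decay for Lyapunov solutions with nonnormal coefficients. *SIAM J. Matrix Anal. Appl.* 36, 2015. arXiv:1410.8741.

[2] Y. Baryshnikov and E. Schlafly. Cyclicity in multivariate time series and applications to functional MRI data. *55th IEEE Conference on Decision and Control*, 1625–1630, 2016.

[3] M. Coderch, A. S. Willsky, S. S. Sastry and D. A. Castañón. Hierarchical aggregation of linear systems with multiple time scales. *IEEE Trans. Automat. Control* 28, 1983.

[4] N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.* 10:167–184, 1946.

[5] C. Godrèche and J.-M. Luck. Characterising the nonequilibrium stationary states of Ornstein-Uhlenbeck processes. *J. Phys. A* 52:035002, 2019.

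[6] I. C. Gohberg and M. G. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. American Mathematical Society, 1970.

[7] R. A. Horn and C. R. Johnson. *Matrix Analysis*, second edition. Cambridge University Press, 2012.

[8] V. Kaushik. *Cyclicity Analysis of the Ornstein-Uhlenbeck Process*. PhD thesis, University of Illinois, 2024. arXiv:2409.12102.

[9] N. Ohga, S. Ito and A. Kolchinsky. Thermodynamic bound on the asymmetry of cross-correlations. *Phys. Rev. Lett.* 131:077101, 2023.

[10] T. Penzl. Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case. *Systems Control Lett.* 40:139–144, 2000.

[11] B. Sz.-Nagy and C. Foias. *Harmonic Analysis of Operators on Hilbert Space*. North-Holland, 1970.

[12] K. Tomita and H. Tomita. Irreversible circulation of fluctuation. *Prog. Theor. Phys.* 51:1731–1749, 1974.

[13] G.-H. Xu, A. Kolchinsky, J.-C. Delvenne and S. Ito. Thermodynamic geometric constraint on the spectrum of Markov rate matrices. *Phys. Rev. Lett.* 135:257102, 2025.
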